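\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\field}{\mathbb{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\DisCoord}{DisCoord}
\DeclareMathOperator{\type}{type}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title[Many Subspaces and One Linear Cache]
{The Discoordinated Part of Any Number of Subspaces,
and Coded Caching with One Linear Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

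\begin{abstract}
Friedman and Tootooni showed that three subspaces of a finite-dimensional
vector space split into a coordinated part and a remainder whose dimension
is twice their discoordination. They used this to prove that $6M+5R\ge 11$
for linear coded caching schemes with three documents and three users.
We strengthen both results.

The first part of this article treats $m\ge 3$ subspaces over any field.
We give the remainder a triangular normal form, and show that its dimension
is at most $\binom{m-1}{\lfloor (m-1)/2\rfloor}$ times the discoordination.
This follows from one of a pair of inequalities that coincide for $m=3$
and whose coefficients are all best possible.

The second part treats coded caching with three documents and three users.
We prove that $5M+4R\ge 9$ and $10M+6R\ge 15$ provided that a \emph{single}
cache is linear; the other two caches and all broadcasts may be arbitrary.
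Hence the trade-off that Cao and Xu found for fully linear schemes is exact
for this larger class. The case of three non-linear caches remains open.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Subspaces $A_1,\ldots,A_m$ of a finite-dimensional vector space $\cU$ are
\emph{coordinated} if some basis of $\cU$ contains a basis of each of them.
Such subspaces behave like subsets of a finite set. To quantify how far
general subspaces are from this situation, Friedman and Tootooni \cite{FT}
introduced the \emph{discoordination}
\begin{equation}\label{eq_def}
\DisCoord(A_1,\ldots,A_m)=\min_X\sum_{i=1}^m\bigl(\dim A_i-|X\cap A_i|\bigr),
\end{equation}
where $X$ ranges over the bases of $\cU$. Their main theorem describes three
subspaces in terms of this number, and their main application is a lower
bound for linear coded caching schemes.

In this article we remove the restriction to three subspaces from the first
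result. In the second we remove most of the linearity hypothesis, and reach
the optimal conclusion. We begin with an informal account; the precise
statements are in Sections~\ref{se_main} and~\ref{se_caching}.

\subsection{Results in Linear Algebra}

The main theorem of \cite[Subsection~3.4]{FT} says that three subspaces of
discoordination $\delta$ form the direct sum of a coordinated triple and
$\delta$ copies of three distinct lines in a plane. The first problem posed
in \cite[Section~14]{FT} is to find a version for four or more subspaces.

For any $m$ one can split off coordinated summands until none is left. We call
what remains the \emph{core}, $\cU_2$. The question is whether $\delta$
still controls the core. We show that for every $m\ge3$ and every field,
\begin{equation}\label{eq_rough}
\frac{\delta}{c_m}\le\dim\cU_2\le w_m\,\delta,
\end{equation}
where
$$
c_m=\max_{1\le k\le m-2}\frac{k(m-1-k)}{k+1},
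\qquad
w_m=\binom{m-1}{\lfloor (m-1)/2\rfloor},
$$
and that neither constant can be improved. For $m=3$ both sides of
\eqref{eq_rough} equal $2\delta$.

More precisely, the core has a basis consisting of $\delta$ blocks, each
indexed by an antichain of subsets of an $(m-1)$-element set
(Theorem~\ref{th_normal}). If $r_k$ of these basis vectors lie in exactly $k$
of the subspaces, then
\begin{equation}\label{eq_main}
\sum_{k=1}^{m-2}\frac{r_k}{\binom{m-1}{k}}
\ \le\ \delta\ \le\
\sum_{k=1}^{m-2}\frac{k(m-1-k)}{k+1}\,r_k .
\end{equation}
Up to scaling, these are the only constraints on the non-negative numbers
$r_1,\ldots,r_{m-2},\delta$ (Theorem~\ref{th_main}). The decomposition of
three subspaces is recovered as a case of equality. We also extend the
identity $I(A_1;A_2;A_3)=\dim(A_1\cap A_2\cap A_3)-\delta$ of \cite{FT} to a
sharp inequality for $m$-way mutual information (Theorem~\ref{th_mutual}).

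\subsection{Historical Context for Families of Subspaces}

The classification of three subspaces goes back to Dedekind \cite{Ded}.
Four subspaces were classified by Nazarova \cite{Naz} and by Gelfand and
Ponomarev \cite{GP}; here there are already indecomposable families of every
dimension. For five or more subspaces the classification problem is wild
(see Brenner \cite{Bre}), so \eqref{eq_main} cannot be checked against a list
of indecomposables.

Our proofs combine the description of minimizers in \cite{FT} with several
classical tools. The change of basis in Section~\ref{se_normal} is of the kind
used for representations of partially ordered sets \cite{NR}. The left
inequality of \eqref{eq_main} then comes from the LYM inequality \cite{Lub}.
The right inequality uses Han's inequality \cite{Han} in the way it is used in
symmetrical multilevel diversity coding \cite{YZ}. Theorem~\ref{th_mutual}
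rests on a known bound for the Euler characteristic of a simplicial complex
(see \cite{BK}), whose short proof we include.

\subsection{Results in Coded Caching}

In the problem of Maddah-Ali and Niesen \cite{MN}, a server holds $N$
documents, and each of $K$ users fills a cache of the size of $M$ documents.
Each user then requests a document, and the server must satisfy all requests
with one broadcast of the size of $R$ documents. We consider $N=K=3$.
Here every scheme satisfies
\begin{equation}\label{eq_tian}
\begin{gathered}
3M+R\ge3,\qquad 6M+3R\ge 8,\qquad M+R\ge2,\\
2M+3R\ge5,\qquad M+3R\ge3
\end{gathered}
\end{equation}
(see Tian \cite{Tian}), and these bounds are tight outside of $1/2<M<1$
\cite{MN,CFL,GV}.

For schemes whose caches and broadcasts are all linear, \cite{FT} proves
$6M+5R\ge11$. Under the same hypothesis, Cao and Xu \cite{CX} gave
computer-aided proofs of
\begin{equation}\label{eq_cx}
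10M+6R\ge15,\qquad 5M+4R\ge9,
\end{equation}
along with a scheme achieving $(3/5,3/2)$. This determines the linear
trade-off. Note that the second inequality of \eqref{eq_cx}, added to
$M+R\ge2$, gives $6M+5R\ge 11$.

Less is known for non-linear schemes. If all three caches are linear, then
choosing a broadcast is an instance of three-user linear computation
broadcast, where linear coding is asymptotically optimal by a theorem of Yao
and Jafar \cite{YJ}. If each cache is an arbitrary function of its own third
of the documents, then Tuninetti \cite{Tun} proves $4M+3R\ge7$. For
unrestricted schemes one has $41M+31R\ge69$ (see \cite[footnote~1]{Tun},
where it is attributed to \cite{CX}), which removes a small neighbourhood of
the corner $(2/3,4/3)$ of \eqref{eq_tian}.

We prove that \eqref{eq_cx} holds whenever \emph{one} of the three caches is
linear, with no condition on the other two or on the broadcasts
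(Theorem~\ref{th_caching}). So a scheme that beats the linear trade-off, if
there is one, must give a non-linear cache to every user.

Like \cite{CX}, we use intersections of subspaces as auxiliary random
variables, a method of Hammer, Romashchenko, Shen and Vereshchagin
\cite{HRSV}. The intersections in \cite{CX} involve the broadcasts, and the
proof there symmetrizes over all three users. Neither step is available under
our hypothesis. We form intersections only from the documents and the one
linear cache, and we track how much the two other caches know about them.

\subsection{Organization of this Article}

Section~\ref{se_notation} fixes notation and quotes what we need from
\cite{FT}. Section~\ref{se_main} states the results in linear algebra, which
are proved in Sections~\ref{se_normal} and~\ref{se_proofs}.
Section~\ref{se_caching} states the result on coded caching, which is proved
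in Sections~\ref{se_averaging} and~\ref{se_one}; this proof does not depend on
the first part. Section~\ref{se_scheme} gives a short scheme for the point
where the two bounds meet, and Section~\ref{se_conclusion} lists some open
questions.

\section{Notation and Conventions Regarding Families of Subspaces}
\label{se_notation}

We write $[m]=\{1,\ldots,m\}$, and $\subset$ allows equality. Until
Section~\ref{se_caching}, $\field$ is an arbitrary field. A \emph{family} is a
sequence $A_1,\ldots,A_m$ of subspaces of a finite-dimensional
$\field$-vector space $\cU$. For $I\subset[m]$ we set
$$
A_I=\bigcap_{i\in I}A_i,\qquad A^I=\sum_{i\in I}A_i,
$$
with $A_\emptyset=\cU$ and $A^\emptyset=0$. The \emph{type} of $x\in\cU$ is
$\type(x)=\{i\mid x\in A_i\}$. A \emph{minimizer} is a basis of $\cU$ that
attains the minimum in \eqref{eq_def}. Equivalently, it is a basis $X$ that
maximizes $\sum_{x\in X}|\type(x)|$.

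For $0\le k\le m$ let
$$
S_k=\sum_{|I|=k}A_I,\qquad h_k=\dim(S_k/S_{k+1}),
$$
where $S_{m+1}=0$.

\begin{theorem}[{\cite[Subsection~5.2]{FT}}]\label{th_greedy}
Every minimizer has exactly $h_k$ vectors whose type has size $k$. Hence
$$
\DisCoord(A_1,\ldots,A_m)=\sum_{i=1}^m\dim A_i-\sum_{k=0}^m k\,h_k .
$$
\end{theorem}

A family \emph{factors through} a decomposition $\cU=\cU_1\oplus\cU_2$ if
$A_i=(A_i\cap\cU_1)+(A_i\cap\cU_2)$ for all $i$. We then call it the
\emph{direct sum} of its restrictions to $\cU_1$ and $\cU_2$, and call these
restrictions \emph{summands}. In a direct sum, sums and intersections of the
$A_i$ can be computed in each summand separately. So the dimension of any
expression in $+$, $\cap$ and the $A_i$ is additive over direct sums. The same
therefore holds for the $h_k$ and, by Theorem~\ref{th_greedy}, for the
discoordination. A family is coordinated iff it is a direct sum of
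one-dimensional families.

\section{The Core of a Family, and Main Results}
\label{se_main}

\subsection{The Core}

\begin{definition}
A family is \emph{reduced} if it has no one-dimensional summand. For any
family and any $I\subset[m]$ we set
$$
n_I=\dim A_I-\dim\bigl(A_I\cap A^{[m]\setminus I}\bigr).
$$
\end{definition}

\begin{lemma}\label{le_core}
A family is reduced iff $n_I=0$ for all $I$. Every family factors through a
decomposition $\cU=\cU_1\oplus\cU_2$ such that it is coordinated on $\cU_1$
and reduced on $\cU_2$. For any such decomposition, the restriction to $\cU_2$
has the same discoordination as the whole family, and its value of $h_k$ is
\begin{equation}\label{eq_profile}
r_k=h_k-\sum_{|I|=k}n_I .
\end{equation}
\end{lemma}
\begin{proof}
The $n_I$ are non-negative and additive. In a one-dimensional family whose
nonzero vectors have type $J$, we have $n_J=1$ and $n_I=0$ for $I\ne J$. So a
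family that is not reduced has some $n_I>0$. Conversely, say that $x\in A_I$
and $x\notin A^{[m]\setminus I}$. Choose a hyperplane $\cU'$ that contains
$A^{[m]\setminus I}$ but not $x$. Each $A_i$ either contains $x$ or lies in
$\cU'$, so the family factors through $\Span(x)\oplus\cU'$.

The decomposition is obtained by splitting off one-dimensional summands for as
long as possible. By the first paragraph, in any such decomposition $\cU_1$ is
a direct sum of one-dimensional families, exactly $n_I$ of which have type
$I$. The remaining claims follow by additivity.
\end{proof}

We call the restriction to $\cU_2$ a \emph{core} of the family, and
$(r_0,\ldots,r_m)$ its \emph{profile}. By \eqref{eq_profile}, the profile and
$\dim\cU_2=\sum_k r_k$ do not depend on the decomposition.

\subsection{Two Examples}

Three lines in a plane generalize in two ways, which give the two extremes of
\eqref{eq_main}.

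\begin{example}\label{ex_antichain}
Let $i\in[m]$, and let $\cF$ be an antichain of subsets of
$[m]\setminus\{i\}$ (no member contains another) with $|\cF|\ge2$. Let $\cU$
have the basis $\{e_I\}_{I\in\cF}$, and set
$$
A_i=\Span\Bigl(\sum_{I\in\cF}e_I\Bigr),
\qquad
A_j=\Span\{e_I\mid j\in I\}\quad\text{for } j\ne i .
$$
We denote this family by $E(i,\cF)$. For $1\le k\le m-2$, we write $E(i,k)$
when $\cF$ consists of all $k$-element subsets of $[m]\setminus\{i\}$.

For $I\in\cF$ we have $A_I=\Span(e_I)$. So a linear map $\cU\to\cU$ that
preserves each subspace of the family is diagonal, and, since it preserves
$A_i$, it is scalar. The projection onto a summand is such a map. Hence
$E(i,\cF)$ is reduced, and in particular is not coordinated. The basis
$\{e_I\}$ gives the value $1$ in \eqref{eq_def}, so it is a minimizer and the
discoordination is $1$. In particular $E(i,k)$ has $r_k=\binom{m-1}{k}$, and
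$r_j=0$ for $j\ne k$.
\end{example}

\begin{example}\label{ex_polynomial}
Let $1\le k\le m-2$, and let $\mathbb E$ be a finite extension of $\field$
containing distinct elements $\alpha_1,\ldots,\alpha_m$. Let $\cU$ be the
space of polynomials over $\mathbb E$ of degree at most $k$, viewed as an
$\field$-vector space, and let $A_i$ consist of those that vanish at
$\alpha_i$. Then $S_{k+1}=0$, and $S_k=\cU$ by Lagrange interpolation.

If $|I|>k$ then $A_I=0$. If $|I|\le k$ then $A^{[m]\setminus I}$ contains two
distinct $\mathbb E$-hyperplanes, and so equals $\cU$. Thus every $n_I$
vanishes, and the family is reduced. We have $r_k=\dim\cU$ and $r_j=0$ for
$j\ne k$. By Theorem~\ref{th_greedy} the discoordination is
$$
\Bigl(\frac{mk}{k+1}-k\Bigr)r_k=\frac{k(m-1-k)}{k+1}\,r_k .
$$
\end{example}

\subsection{The Main Theorems Regarding $m$ Subspaces}

\begin{theorem}\label{th_normal}
Let $A_1,\ldots,A_m$ be a reduced family of discoordination $\delta$. Then
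there are a minimizer $X$, a partition $X=X_1\cup\cdots\cup X_\delta$ (with
empty parts allowed), indices $i_1,\ldots,i_\delta\in[m]$, and vectors
$v_1,\ldots,v_\delta$ such that:
\begin{enumerate}
\item for each $i$, $A_i$ is spanned by $X\cap A_i$ and those $v_t$ with
$i_t=i$;
\item for each $t$,
$v_t-\sum_{x\in X_t}x\in\Span(X_1\cup\cdots\cup X_{t-1})$;
\item for each $t$, the vectors of $X_t$ have distinct types, and these form
an antichain of subsets of $[m]\setminus\{i_t\}$.
\end{enumerate}
\end{theorem}

For example, the reduced families of discoordination $1$ are, up to
isomorphism, precisely the $E(i,\cF)$.

\begin{theorem}\label{th_main}
Let $m\ge3$, and let $A_1,\ldots,A_m$ be a family over a field $\field$, with
discoordination $\delta$, core $\cU_2$, and profile $(r_0,\ldots,r_m)$. Then:
\begin{enumerate}
\item $r_0=r_{m-1}=r_m=0$, and \eqref{eq_main} holds;
\item $\delta/c_m\le\dim\cU_2\le w_m\delta$;
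\item if $\dim\cU_2=r_k=\binom{m-1}{k}\delta$ for some $1\le k\le m-2$, then
the core is a direct sum of $\delta$ families, each isomorphic to $E(i,k)$ for
some $i$.
\end{enumerate}
Conversely, if non-negative integers $r_1,\ldots,r_{m-2},\delta$ satisfy
\eqref{eq_main}, then some positive multiple of $(r_1,\ldots,r_{m-2},\delta)$
arises from a family over $\field$. In particular, no coefficient in
\eqref{eq_main} or in~(2) can be improved.
\end{theorem}

\begin{remark}
For $m=3$, part~(1) gives $\dim\cU_2=r_1=2\delta$. Part~(3) then says that the
core consists of $\delta$ copies of three distinct lines in a plane, which is
the decomposition in \cite{FT}. More generally, for odd $m$ the largest
$\binom{m-1}{k}$ occurs for only one $k$. So $\dim\cU_2=w_m\delta$ holds iff
the core is a direct sum of families $E(i,(m-1)/2)$.
\end{remark}

\subsection{Balanced Formulas and Mutual Information}

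Consider a formula $f=\sum_j a_j\dim(P_j)$, where the $a_j$ are integers and
the $P_j$ are expressions in $+$, $\cap$ and $A_1,\ldots,A_m$. Following
\cite{FT}, call $f$ \emph{balanced} if it vanishes on all coordinated
families. For $m=3$, such an $f$ is a constant multiple of the discoordination
\cite[Subsection~3.4]{FT}. For general $m$ we get a bound that does not depend
on the lengths of the $P_j$.

\begin{corollary}
If $m\ge3$ and $f$ is balanced, then every family of discoordination $\delta$
satisfies $|f(A_1,\ldots,A_m)|\le w_m\,\delta\sum_j|a_j|$.
\end{corollary}
\begin{proof}
By additivity we may evaluate $f$ on the core, where each $P_j$ has dimension
at most $w_m\delta$.
\end{proof}

For the $m$-way mutual information,
$$
I(A_1;\ldots;A_m)=\sum_{\emptyset\ne J\subset[m]}(-1)^{|J|+1}\dim A^J,
$$
we can give the best constant.

\begin{theorem}\label{th_mutual}
For $m\ge3$, every family of discoordination $\delta$ satisfies
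$$
\bigl|\,I(A_1;\ldots;A_m)-\dim(A_1\cap\cdots\cap A_m)\,\bigr|
\le\binom{m-2}{\lfloor (m-2)/2\rfloor}\,\delta ,
$$
with equality for $E(i,\lfloor m/2\rfloor)$.
\end{theorem}

\section{Minimizers, Antichains, and the Normal Form}
\label{se_normal}

We will repeatedly alter a minimizer in the following way.

\begin{lemma}[The Absorption Lemma]\label{le_absorb}
Let $X$ be a minimizer and let $z\in X$. Let $z'$ be a linear combination of
vectors of $X$ whose types contain $\type(z)$, in which $z$ has a nonzero
coefficient. Let $X'$ be obtained from $X$ by replacing $z$ with $z'$. Then
$X'$ is a minimizer, $\type(z')=\type(z)$, and
$\Span(X'\cap A_i)=\Span(X\cap A_i)$ for all $i$.
\end{lemma}
\begin{proof}
The set $X'$ is a basis, and $\type(z)\subset\type(z')$. Since $X$ maximizes
the sum of the sizes of the types, this inclusion is an equality and $X'$ is a
minimizer. If $i\notin\type(z)$, then $X'\cap A_i=X\cap A_i$. If
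$i\in\type(z)$, then $z'\in\Span(X\cap A_i)$. So $X'\cap A_i$ is an
independent subset of this span of size $|X\cap A_i|$, and hence spans it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_normal}]
Start with any minimizer $X$, and extend each $X\cap A_i$ to a basis of $A_i$.
This takes $\delta$ vectors in all. Call them $v_1,\ldots,v_\delta$, where
$v_t$ was added to $A_{i_t}$. Then (1) holds. We construct $X_1,X_2,\ldots$ in
order, altering $X$ and the $v_t$ in ways that preserve~(1).

Say that $X_1,\ldots,X_{t-1}$ have been constructed and satisfy (2) and~(3),
and let $Y$ be the rest of $X$. Expand $v_t$ in the basis $X$, and delete the
terms that belong to vectors of $X\cap A_{i_t}$; this preserves~(1). We now
have
$$
v_t=u+\sum_{y\in Y'}c_y\,y ,
$$
where $u\in\Span(X_1\cup\cdots\cup X_{t-1})$, $Y'\subset Y$, each $c_y$ is
nonzero, and no vector of $Y'$ has $i_t$ in its type.

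Among the types that occur in $Y'$, consider those that are minimal under
inclusion. Let $Y''\subset Y'$ consist of exactly one vector of each such
type. Choose a map $\pi\colon Y'\to Y''$ that is the identity on $Y''$ and
satisfies $\type(\pi(y))\subset\type(y)$ for all $y$. Replace each $z\in Y''$,
one at a time, with
$$
z'=\sum_{y\in\pi^{-1}(z)}c_y\,y .
$$
The only element of $Y''$ in this sum is $z$, so Lemma~\ref{le_absorb} applies
to each replacement. Thus we still have a minimizer, the types are unchanged,
and (1) still holds. Let $X_t=\{z'\mid z\in Y''\}$. Then (2) and (3) hold
for~$t$. They continue to hold for smaller indices, since the earlier parts
and the earlier $v_s$ were not touched.

After $\delta$ steps, every $v_t$ lies in
$\Span(X_1\cup\cdots\cup X_\delta)$. If some $y\in X$ belonged to none of the
parts, then by (1) the family would factor through
$\Span(y)\oplus\Span(X\setminus\{y\})$. Since the family is reduced, the parts
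cover $X$.
\end{proof}

\section{Proof of the Remaining Theorems Regarding $m$ Subspaces}
\label{se_proofs}

\subsection{An Upper Bound on the Discoordination}

\begin{lemma}\label{le_upper}
Every family satisfies
$$
\DisCoord(A_1,\ldots,A_m)\le\sum_{k=1}^{m-2}\frac{k(m-1-k)}{k+1}\,h_k .
$$
\end{lemma}
\begin{proof}
For a subspace $V\subset\cU$, let $g_k(V)$ be the average of
$\dim V-\dim(V\cap A_I)$ over all $I\subset[m]$ of size $k$. By the dimension
formula, the function being averaged is submodular in $I$, and it vanishes at
$I=\emptyset$. So $g_k(V)$ is concave in $k$ with $g_0(V)=0$, and hence
$g_k(V)/k$ is non-increasing in $k$.

If $|I|=k\ge 1$ then $A_I\subset S_k\subset S_{k-1}$, and so
$g_k(S_{k-1})=h_{k-1}+g_k(S_k)$. Therefore
$$
\frac{g_k(S_{k-1})}{k}\ge\frac{h_{k-1}}{k}+\frac{g_{k+1}(S_k)}{k+1}
\quad (1\le k<m),
\qquad
\frac{g_m(S_{m-1})}{m}\ge\frac{h_{m-1}}{m}.
$$
Adding these gives $g_1(\cU)\ge\sum_{k=0}^{m-1}h_k/(k+1)$. Now
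$\sum_i\dim A_i=m\dim\cU-m\,g_1(\cU)$ and $\dim\cU=\sum_{k=0}^m h_k$. So by
Theorem~\ref{th_greedy} the discoordination is at most
$$
\sum_{k=0}^{m-1}\Bigl(m-k-\frac{m}{k+1}\Bigr)h_k
=\sum_{k=0}^{m-1}\frac{k(m-1-k)}{k+1}\,h_k ,
$$
and the terms with $k=0$ and $k=m-1$ vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{th_main}}

By Lemma~\ref{le_core} we may replace the family with its core, so that
$r_k=h_k$ and all $n_I$ vanish.

(1): From $n_\emptyset=0$ we get $S_1=\cU$, and from $n_{[m]}=0$ we get
$S_m=0$. For $I=[m]\setminus\{j\}$, $n_I=0$ says that $A_I\subset A_j$, so
$A_I=S_m=0$. Hence $r_0=r_{m-1}=r_m=0$. The right inequality of
\eqref{eq_main} is Lemma~\ref{le_upper}.

The LYM inequality \cite{Lub} states that an antichain $\cF$ of subsets of an
$n$-element set satisfies $\sum_{I\in\cF}\binom{n}{|I|}^{-1}\le1$. With
notation as in Theorem~\ref{th_normal}, it follows that for each $t$,
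$$
\sum_{x\in X_t}\binom{m-1}{|\type(x)|}^{-1}\le1 .
$$
By Theorem~\ref{th_greedy}, exactly $r_k$ vectors of $X$ have a type of size
$k$. So summing over $t$ gives the left inequality of \eqref{eq_main}.

(2): This follows from (1), since $\dim\cU_2=\sum_k r_k$.

(3): Here all types in $X$ have size $k$, so each $X_t$ has at most
$\binom{m-1}{k}$ elements. Since $|X|=\binom{m-1}{k}\delta$, each $X_t$
contains exactly one vector of each $k$-element type that omits $i_t$.

For $t=1,\ldots,\delta$ in turn, expand $v_t-\sum_{x\in X_t}x$ in the current
$X_1\cup\cdots\cup X_{t-1}$, and treat each term as follows. If its type
contains $i_t$, subtract it from $v_t$. Otherwise it has the same type as a
unique $x\in X_t$, and we add it to that $x$. By Lemma~\ref{le_absorb}, these
steps preserve (1) and (3) of Theorem~\ref{th_normal}. They also preserve (2)
there, since they do not change any of the spaces
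$\Span(X_1\cup\cdots\cup X_s)$. At the end we have $v_t=\sum_{x\in X_t}x$ for
every $t$. Hence the family is the direct sum of its restrictions to the
$\Span(X_t)$, and the $t$-th restriction is isomorphic to $E(i_t,k)$.

For the converse, let $\delta_-$ and $\delta_+$ be the left and right sides of
\eqref{eq_main}, and write $\delta=(1-\lambda)\delta_-+\lambda\delta_+$ with
$\lambda\in[0,1]$ rational. Let $n$ be a sufficiently divisible positive
integer. For each $k$, take copies of $E(1,k)$ of total dimension
$n(1-\lambda)r_k$, and copies of Example~\ref{ex_polynomial} of total
dimension $n\lambda r_k$. The direct sum of all these has profile entries
$nr_k$ and discoordination $n\delta$. \qed

\subsection{Proof of Theorem~\ref{th_mutual}}

Let $X$ be a minimizer, and consider the coordinated family
$\Span(X\cap A_i)$, $i\in[m]$. By inclusion-exclusion, its mutual information
is the number of vectors of $X$ of type $[m]$. By Theorem~\ref{th_greedy} this
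number is $\dim(A_1\cap\cdots\cap A_m)$. We can pass from this family to
$A_1,\ldots,A_m$ in $\delta$ steps, each adjoining one vector to one subspace.
It therefore suffices to bound the effect of one step.

Say that $v$ is adjoined to $B_i$ in a family $B_1,\ldots,B_m$. The mutual
information changes by
$$
\chi=\sum_{J\in\Delta}(-1)^{|J|},
\qquad\text{where}\qquad
\Delta=\bigl\{J\subset[m]\setminus\{i\}\bigm| v\notin B_i+B^J\bigr\}.
$$
The set $\Delta$ is closed under taking subsets. Fix $j\ne i$, and cancel $J$
against $J\cup\{j\}$ whenever $j\notin J$ and both lie in $\Delta$. What
remains is the sum of $(-1)^{|J|}$ over
$$
\Delta'=\bigl\{J\subset[m]\setminus\{i,j\}\bigm|
J\in\Delta,\ J\cup\{j\}\notin\Delta\bigr\}.
$$
Any set lying between two members of $\Delta'$ is a member of $\Delta'$.
By \cite{BTK}, the subsets of an $(m-2)$-element set can be partitioned into
$\binom{m-2}{\lfloor(m-2)/2\rfloor}$ chains, in each of which consecutive sets
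differ by one element. The set $\Delta'$ meets each chain in an interval,
which contributes $0$ or $\pm1$ to $\chi$. This proves the inequality.

For $E(i,k)$ there is a single step, with $B_i=0$ and $v=\sum_I e_I$. Here
$v\in B^J$ iff $J$ meets every $k$-element subset of $[m]\setminus\{i\}$. So
$\Delta$ consists of the sets of size at most $m-1-k$, and
$$
\chi=\sum_{\ell=0}^{m-1-k}(-1)^\ell\binom{m-1}{\ell}
=(-1)^{m-1-k}\binom{m-2}{k-1}.
$$
Taking $k=\lfloor m/2\rfloor$ gives equality. \qed

\section{Coded Caching with $N=K=3$: Definitions and Main Result}
\label{se_caching}

From now on $\field$ is finite. The documents $W_1,W_2,W_3$ are independent
and uniformly distributed on $\field^F$, and $W=(W_1,W_2,W_3)$. We scale
entropy so that $H(W_i)=1$, and we write joint random variables by
juxtaposition.

\begin{definition}
A \emph{scheme} consists of caches $Z_1,Z_2,Z_3$ and broadcasts
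$X_{\mathbf d}$, $\mathbf d\in[3]^3$, all of which are functions of $W$, such
that $(Z_i,X_{\mathbf d})$ determines $W_{d_i}$ for all $i$ and $\mathbf d$.
It \emph{achieves} $(M,R)$ if $H(Z_i)\le M$ and $H(X_{\mathbf d})\le R$ for
all $i$ and $\mathbf d$. A cache is \emph{linear} if it is an $\field$-linear
function of $W$.
\end{definition}

\begin{theorem}\label{th_caching}
If a scheme for $N=K=3$ achieves $(M,R)$, and at least one of its three caches
is linear, then
$$
10M+6R\ge15\qquad\text{and}\qquad 5M+4R\ge9 .
$$
\end{theorem}

\begin{corollary}\label{co_exact}
Let $\field=\mathbb Z/2\mathbb Z$ and $0\le M\le3$. Among schemes for $N=K=3$
with at least one linear cache, the infimum of the achievable values of $R$ is
$$
\max\Bigl\{3-3M,\ \frac{8-6M}{3},\ \frac{15-10M}{6},\ \frac{9-5M}{4},\
\frac{5-2M}{3},\ \frac{3-M}{3}\Bigr\}.
$$
\end{corollary}
\begin{proof}
This is a lower bound by Theorem~\ref{th_caching} and \eqref{eq_tian}. By
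\cite[Theorem~1]{CX}, it is the optimal rate for binary schemes in which all
caches and broadcasts are linear.
\end{proof}

\section{Averaging with One User Fixed}
\label{se_averaging}

Fix a scheme that achieves $(M,R)$, and single out one user, called user~$1$.
A \emph{labelling} assigns the names $A,B,C$ to the three documents and the
numbers $2,3$ to the other two users. Given a labelling, $X$ denotes the
broadcast sent when users $1,2,3$ request $A,B,C$ respectively. We write
$\avg$ for the average over the twelve labellings.

The average of an expression that does not involve $X$ is unchanged when we
permute $A,B,C$, and also when we exchange $Z_2$ with $Z_3$. The average of
any expression is unchanged when we exchange $B$ with $C$ and, at the same
time, $Z_2$ with $Z_3$. Set $p=3-M-R$, and
\begin{align*}
h&=\avg H(Z_1|A), & \rho&=\avg H(Z_1|AB),\\
h'&=\avg H(Z_2|A), & \rho'&=\avg H(Z_2|AB),\\
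j&=\avg I(Z_1;Z_2|A), & \sigma&=\avg H(Z_1Z_2|AB),\\
q&=\avg H(W|XZ_1Z_2), & t&=\avg\bigl(H(W|XZ_3)-I(Z_1;Z_2|X)\bigr).
\end{align*}
The following lemma uses no linearity.

\begin{lemma}\label{le_shannon}
We have
\begin{align}
q&\ge p-M, \label{eq_s1}\\
p&\le q+h, \label{eq_s2}\\
p&\le q+h'-j, \label{eq_s3}\\
t&\ge 2p-H(Z_1)-q, \label{eq_s4}\\
q+\sigma&\le1, \label{eq_s5}\\
2q+\rho&\le1. \label{eq_s6}
\end{align}
\end{lemma}
\begin{proof}
For each $i$ we have $H(W|XZ_i)=3-H(XZ_i)\ge p$. Similarly
$H(W|XZ_1Z_2)\ge p-M$, which gives \eqref{eq_s1}. Since
$$
H(Z_1|XZ_2)=H(W|XZ_2)-H(W|XZ_1Z_2),
$$
the average of $H(Z_1|XZ_2)$ is at least $p-q$, and likewise so is that of
$H(Z_2|XZ_1)$. Users $2$ and $1$ decode $B$ and $A$, so
$$
H(Z_1|XZ_2)\le H(Z_1|B),\qquad H(Z_2|XZ_1)\le H(Z_2|Z_1A).
$$
These give \eqref{eq_s2} and \eqref{eq_s3}. The inequality
$I(Z_1;Z_2|X)\le H(Z_1)-H(Z_1|XZ_2)$ gives \eqref{eq_s4}.

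Next, $XZ_1Z_2$ determines $A$ and $B$, so
$$
H(W|XZ_1Z_2)\le H(W|ABZ_1Z_2)=1-H(Z_1Z_2|AB),
$$
which gives \eqref{eq_s5}. Finally, $XZ_1Z_2Z_3$ determines $W$, so
$$
H(W|XZ_1Z_2)=H(Z_3|XZ_1Z_2)\le H(Z_3|ABZ_1).
$$
Hence $q\le\sigma-\rho$, and adding \eqref{eq_s5} gives \eqref{eq_s6}.
\end{proof}

\section{Two Lower Bounds from One Linear Cache}
\label{se_one}

In this section $Z_1$ is linear. We identify a linear function of $W$ with the
span of its components in the dual space of $\field^{3F}$. For subspaces
$V,V'$ of this dual space we then have $H(V)=\dim(V)/F$, the joint variable
$VV'$ is $V+V'$, and $I(V;V')=H(V\cap V')$. Moreover $V\cap V'$ is a function
of $V$ and also a function of $V'$. We apply this only to subspaces formed
from $A,B,C$ and $Z_1$.

\subsection{Subspaces Determined by the Linear Cache}

Set
$$
B_0=B\cap Z_1,\qquad B_A=B\cap(Z_1+A),
$$
and define $A_0,A_B,A_C,B_C$, etc., in the same way. Thus $B_A$ is a part of
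$B$ that user~$1$ necessarily learns upon decoding $A$. It contains $B_0$, and
the dimension of $B_A/B_0$ is the quantity $\DisCoord(A,B,Z_1)$ that appears
in \cite[Section~11]{FT}. We need three more averages:
$$
\tau=\avg H(B_A\cap B_C),\qquad
\iota=\avg I(B_A;Z_3C),\qquad
\eta=\avg I(A_C;XB_A).
$$
Note that $\iota$ is also the average of $I(A_B;Z_3C)$ and of $I(A_C;Z_2B)$.

\begin{lemma}\label{le_subspaces}
We have:
\begin{enumerate}
\item $\avg H(B_0)=H(Z_1)-h$ and $\avg H(B_A)=h-\rho$;
\item $\tau\ge2h-3\rho$;
\item $H(Z_1|CB_A)=H(Z_1|C)-H(B_A\cap B_C)$;
\item $A_B+A_C\subset Z_1+C+B_A$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1): We have $H(B_0)=I(B;Z_1)$. Since $A$ and $B$ are independent,
$H(B_A)=I(B;Z_1A)=H(Z_1|A)-H(Z_1|AB)$.

(2): Both $B_A$ and $B_C$ lie in $B\cap(Z_1+A+C)$, whose entropy is
$I(B;Z_1|AC)=H(Z_1|AC)$. Now use the dimension formula and (1).

(3): Since $B_A$ and $C$ are independent,
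$$
I(Z_1;B_A|C)=I(Z_1C;B_A)=H\bigl(B_A\cap(Z_1+C)\bigr)=H(B_A\cap B_C).
$$

(4): By definition $A_C\subset Z_1+C$. If $a\in A_B$, then $a=z+b$ with
$z\in Z_1$ and $b\in B$, and $b=a-z$ lies in $B_A$.
\end{proof}

\subsection{Giving $B_A$ to the Third User}

Users $1$ and $2$ both learn $B_A$. We use this to bound what it costs to
reveal $B_A$ to user~$3$. Let
$$
Y=(X,Z_3,C,B_A),\qquad y=\avg H(W|Y).
$$

\begin{lemma}\label{le_transfer}
We have $t\le y$ and $t\le y+\eta-\iota$.
\end{lemma}
\begin{proof}
Since $XZ_3$ determines $C$,
$$
H(W|XZ_3)=H(B_A|XZ_3)+H(W|Y)\le H(B_A|X)+H(W|Y).
$$
The pair $XZ_1$ determines $A$, and therefore $A_C$ and $B_A$. The pair $XZ_2$
determines $B$, which contains $B_A$. Hence
$$
I(Z_1;Z_2|X)\ge I(B_AA_C;Z_2B|X)=H(B_A|X)+I(A_C;Z_2B|XB_A).
$$
Subtracting and averaging, we get
$$
t\le y-\avg I(A_C;Z_2B|XB_A).
$$
This gives $t\le y$. The second inequality follows from
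\begin{align*}
I(A_C;Z_2B|XB_A)&=I(A_C;XZ_2B)-I(A_C;XB_A)\\
&\ge I(A_C;Z_2B)-I(A_C;XB_A). \qedhere
\end{align*}
\end{proof}

Next we bound $y$ in three ways. The second bound is the essential one. It
produces a second copy of $-\iota$ from the cache of user~$1$ alone, and this
makes up for our having no such bound for users $2$ and~$3$.

\begin{lemma}\label{le_three}
We have
\begin{align}
y&\le q+h-\tau, \label{eq_y1}\\
y&\le q+2h-H(Z_1)-\eta-\iota+j, \label{eq_y2}\\
y&\le 1-h-h'+\rho+\sigma+\iota. \label{eq_y3}
\end{align}
\end{lemma}
\begin{proof}
We have $H(W|Y)\le H(Z_1|Y)+H(W|XZ_1Z_3)$, and the last term has average $q$.
Since $Y$ includes $C$ and $B_A$,
$$
H(Z_1|Y)=H(Z_1|CB_A)-I(Z_1;Y|CB_A).
$$
Let $L=A_B+A_C$. By Lemma~\ref{le_subspaces}(4), $L$ is a function of
$Z_1CB_A$. As a subspace of $A$, it is independent of $CB_A$. Hence
$$
I(Z_1;Y|CB_A)\ge I(L;Y|CB_A)=I(L;Y).
$$
Using Lemma~\ref{le_subspaces}(3) we conclude that
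\begin{equation}\label{eq_yL}
y\le q+h-\tau-\avg I(L;Y),
\end{equation}
which implies \eqref{eq_y1}.

To prove \eqref{eq_y2} we bound $I(L;Y)$ from below. By the dimension formula,
$$
H(L)=H(A_B)+H(A_C)-H(A_B\cap A_C).
$$
Since $A_0$ lies in both $A_C$ and $A_B$,
\begin{align*}
H(L|Y)&=H(A_C|Y)+H(A_B|YA_C)\\
&\le H(A_C|XB_A)+H(A_B|Z_3CA_0)\\
&=H(A_C|XB_A)+H(A_B|Z_3C)-H(A_0|Z_3C).
\end{align*}
Since $A_0$ is independent of $C$ and is a function of $Z_1$,
$$
H(A_0|Z_3C)=H(A_0)-I(A_0;Z_3|C)\ge H(A_0)-I(Z_1;Z_3|C).
$$
The last three displays give
$$
I(L;Y)\ge I(A_C;XB_A)+I(A_B;Z_3C)-H(A_B\cap A_C)+H(A_0)-I(Z_1;Z_3|C).
$$
By Lemma~\ref{le_subspaces}(1), the right side has average
$\eta+\iota-\tau+H(Z_1)-h-j$. Putting this into \eqref{eq_yL} gives
\eqref{eq_y2}.

For \eqref{eq_y3}, note that $Y$, $B$ and $Z_1$ together determine $W$. Hence
$$
H(W|Y)=H(B|Y)+H(Z_1|YB)\le H(B|Z_3CB_A)+H(Z_1|Z_3BC).
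$$
The last term has average $\sigma-\rho'$. Since $B_A\subset B$,
\begin{align*}
H(B|Z_3CB_A)&=H(B|Z_3C)-H(B_A|Z_3C)\\
&=1-I(B;Z_3|C)-H(B_A)+I(B_A;Z_3C),
\end{align*}
which has average $1-(h'-\rho')-(h-\rho)+\iota$. Adding the two averages gives
\eqref{eq_y3}.
\end{proof}

\subsection{Proof of Theorem~\ref{th_caching}}

Number the users so that $Z_1$ is linear. By \eqref{eq_s4},
Lemma~\ref{le_transfer}, and $H(Z_1)\le M$, we have
\begin{equation}\label{eq_start}
2p-M-q\le y .
\end{equation}

For the first bound, \eqref{eq_y1} and Lemma~\ref{le_subspaces}(2) give
$y\le q+3\rho-h$. Combining this with \eqref{eq_start} and \eqref{eq_s2} gives
$3p-M\le3q+3\rho$. By \eqref{eq_s6} and then \eqref{eq_s1},
$$
3p-M\le 3-3q\le 3-3p+3M .
$$
So $6p-4M\le3$. Since $p=3-M-R$, this says that $10M+6R\ge15$.

For the second bound, \eqref{eq_s4}, the second inequality of
Lemma~\ref{le_transfer}, and \eqref{eq_y2} give
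$$
2p-H(Z_1)-q\le q+2h-H(Z_1)-2\iota+j .
$$
This is the first of the following three inequalities. The second is
\eqref{eq_s3}, and the third comes from \eqref{eq_start} and \eqref{eq_y3}:
\begin{align*}
p&\le q+h-\iota+j/2,\\
p&\le q+h'-j,\\
2p-M&\le q+1-h-h'+\rho+\sigma+\iota .
\end{align*}
When we add them, $h$, $h'$ and $\iota$ cancel. Using $j\ge0$, \eqref{eq_s5}
and \eqref{eq_s6}, we get
$$
4p-M\le 1+(q+\sigma)+(2q+\rho)\le3 ,
$$
which says that $5M+4R\ge9$. \qed

\section{A Short Scheme for the Point $(3/5,3/2)$}
\label{se_scheme}

The two bounds of Theorem~\ref{th_caching} meet at $(3/5,3/2)$, which Cao and
Xu achieved with a scheme found by computer search. The scheme below can be
checked by hand. It also works in the \emph{hotplug} setting, where $K$ caches
are filled but only three users, unknown in advance, make requests. Whether
this point is achievable in that setting for $K\ge4$ is asked in
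\cite[Section~V]{Tun}.

\begin{proposition}
Let $N=3$ and $K\ge3$, and let $\field$ be a finite field, with at least $K$
elements if $K\ge4$. There are $K$ linear caches of size $M=3/5$ such that any
requests by any three of the users can be met by a linear broadcast of size at
most $R=3/2$.
\end{proposition}
\begin{proof}
Choose $g_1,\ldots,g_K\in\field^3$, any three of which are independent: the
standard basis if $K=3$, and Vandermonde vectors otherwise. First consider
documents of unequal lengths, $A=(a_0,a)\in\field\times\field^3$,
$B=b\in\field^3$ and $C=c\in\field^3$. Write $a_i=g_i\cdot a$, and similarly
$b_i$ and $c_i$. User $i$ stores the two symbols
$$
a_i-b_i-a_0,\qquad a_i-c_i .
$$
We may call the three requesting users $1,2,3$, in any order. Then
$a_1,a_2,a_3$ determine $a$, and similarly for $b$ and $c$. We claim that five
broadcast symbols always suffice.

If users $1,2,3$ request $A,B,C$ respectively, send
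$$
b_1,\quad c_1,\quad a_3,\quad a_2-a_0,\quad a_0+b_3-c_2 .
$$
User~$1$ finds $a_1$, then $a_0$, then $a_2$. User~$2$ finds $b_2$ and
$a_0-c_2$, and then $b_3$. User~$3$ finds $c_3$ and $a_0+b_3$, and then $c_2$.
The one other symbol that each user needs was sent directly.

Say that users $1,2$ request the document with symbols $u_i$, and user~$3$
requests a different one with symbols $v_i$. Send $a_0$, which lets each user
$i$ compute $u_i-v_i$, and also send $v_1$, $v_2$, $u_3$ and $u_1-u_2$. Then
users $1,2$ find $u_1,u_2$, and user~$3$ finds $v_3$. If all three requests
agree, send the requested document.

Finally, concatenate three such schemes, with each document playing the role
of $A$ once. Documents then have $10$ symbols, caches have $6$, and broadcasts
have at most $15$.
\end{proof}

\section{Concluding Remarks}
\label{se_conclusion}

Theorem~\ref{th_normal} does not classify cores, and its normal form is not
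unique. Theorem~\ref{th_main}(3) describes equality on the left of
\eqref{eq_main} when only one $r_k$ is nonzero. We do not know whether
equality always forces the core to be a direct sum of families $E(i,k)$.

We have not settled the case $N=K=3$ for unrestricted schemes. In particular,
we do not prove that $6M+5R\ge11$ when all three caches are non-linear.
Section~\ref{se_one} uses linearity to realize $I(B;Z_1)$ and $I(B;Z_1A)$ as
the entropies of random variables $B_0$ and $B_A$ that are functions of both
arguments. Such variables need not exist for a general cache. It would be
interesting to know whether a scheme can profit from their absence at all
three users at once.

\end{document}
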